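# The Exact Price of Heavy Tails in Sparse Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ independent copies of a vector $X\in\mathbb R^p$ whose coordinates have $r>2$ bounded moments, and we estimate its precision matrix $\Omega$ in spectral norm. Suppose that $\Omega$ has bounded spectrum and at most $s$ nonzero entries per row, and that $p\ge s^5$. For Gaussian data the optimal rate is $s\sqrt{\log p/n}$. We prove that no finite number of coordinatewise moments gives this rate. The minimax rate is

$$s^{3/2}\Big(\frac{\log p}{n}\Big)^{1-2/r}\quad(2<r\le4),\qquad s^{1+1/(r-2)}\sqrt{\frac{\log p}{n}}\quad(r\ge 4),$$

up to constants, whenever these quantities are at most one. With four moments, a sparse precision matrix therefore needs $s^3\log p$ observations, even if its graph is known, while a sparse covariance matrix needs only $s^2\log p$. For $r\le4$ we also find the minimax rate over the weakly sparse classes used for CLIME. The dependence on the matrix $L_1$ norm of $\Omega$, which can be removed for Gaussian data, turns out to be unavoidable. The lower bounds come from a construction that embeds a fast Fourier factorization of the point–line incidence matrix of a finite plane in a sparse precision matrix.

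**Contents.** 1 Introduction · 2 Robust estimators · 3 Main results · 4 Proofs of main results · 5 Discussion · A Appendix

## 1 Introduction

Precision matrices determine partial correlation graphs, discriminant rules and best linear predictors. When the dimension exceeds the sample size they are estimated under sparsity, and the sharp theory assumes light tails. Robust methods aim to keep the conclusions of that theory while assuming only a few moments of each variable. This paper determines how far that is possible.

Let $X$ have covariance $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$, with at most $s$ nonzero entries per row and matrix $L_1$ norm at most $M$. The error bounds for the graphical Dantzig selector of Yuan [1] and for CLIME of Cai, Liu and Luo [2] grow with $M$. For CLIME the spectral bound is $M^2s\sqrt{\log p/n}$. This matters because $M$ can be of order $\sqrt s$ when the spectrum of $\Omega$ is bounded. For Gaussian data, Sun and Zhang [3] removed $M$ and obtained $s\sqrt{\log p/n}$; see also Ren et al. [4]. The lower bound of Cai, Liu and Zhou [5] shows that this is optimal. Their minimax formula does contain $M$, but there it measures scale: their least favourable matrices have diagonal of order $M$. At a fixed scale their lower bound is free of $M$.

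For heavy tails, the standard approach replaces the sample covariance by a robust pilot that is accurate entry by entry. Avella-Medina et al. [6] showed that four moments then give the Gaussian rate for sparse covariance matrices. Under a further condition they also recovered the formula of [5], including its factor $M$. Related estimators are studied in [7, 8]. Our starting point is Zhu [9], who inserted a Huber pilot in CLIME and obtained the rate $M^2s(\log p/n)^{\delta/(2+\delta)}$ under $2+\delta$ moments. These results leave open whether a better estimator could remove $M$, as it can for Gaussian data.

We show that it cannot. With bounded spectrum and $2+\delta\le4$ moments, the minimax rate is

$$Ms\,(\log p/n)^{\delta/(2+\delta)}.$$

Exactly one of the two factors of $M$ in [9] is necessary. With more than four moments the loss is smaller, but it remains a positive power of $s$, which we identify.

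The main contribution is the lower bound. Heavy tails can hide a change of some size $\lambda$ in each entry of $\Sigma$. If that change has $s$ nonzero entries per row, its spectral norm is at most $s\lambda$. We construct a dense change with spectral norm of order $s^{3/2}\lambda$ whose effect on $\Sigma^{-1}$ is exactly sparse. The upper bounds use established techniques, credited where they appear.

Section 2 defines the estimators and Section 3 states the results. Section 4 proves them from four lemmas. Section 5 discusses their scope, and the appendix proves the lemmas.

## 2 Robust estimators

For a matrix $A$, we write $\|A\|_2$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, $\|A\|_1$ and $\|A\|_\infty$ for the entrywise norms, and $\|A\|_{L_1}$ for the largest $\ell_1$ norm of a column. The *degree* of $A$ is the largest number of nonzero entries in a row or column. Let $u_k=k^{-1/2}(1,\dots,1)^T\in\mathbb R^k$ and $J_k=u_ku_k^T$. For a random variable, $\|Y\|_{L^r}=(\mathbb E|Y|^r)^{1/r}$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Throughout, $p\ge2$ and

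$$\eta=\frac{\log p}{n},\qquad \gamma=1-\frac2r .$$

We assume that $\mathbb EX=0$ and $\max_i\|X_i\|_{L^r}^2\le\nu$. An unknown mean is removed by taking differences of pairs of observations, which affects only constants. The tuning below uses $r$, $\nu$, and the bounds $M$ and $s_0$ on the $L_1$ norm and sparsity of $\Omega$.

Let $\rho_\tau(y)=\max\{-\tau,\min\{y,\tau\}\}$ be the Huber score. For $1<\beta\le2$ and $\sigma>0$, the *$(\beta,\sigma)$-truncated mean* of $Y_1,\dots,Y_n$ is $n^{-1}\sum_k\rho_\tau(Y_k)$ with $\tau=\sigma\eta^{-1/\beta}$.

**At most four moments.** Let $\Sigma_n$ be the matrix of $(r/2,\nu)$-truncated means of the products $X_iX_j$, and put $\lambda=10\nu\eta^\gamma$. The $j$th column of $\hat\Omega_1$ solves

$$\min\|w\|_1\quad\text{subject to}\quad\|\Sigma_nw-e_j\|_\infty\le M\lambda. \tag{1}$$

An infeasible program returns zero. The final estimator is

$$\hat\Omega\in\arg\min_{W=W^T}\|W-\hat\Omega_1\|_{L_1}. \tag{2}$$

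This is the robust CLIME program of [9] followed by the symmetrization of [1]. Any pilot with the same entrywise accuracy, such as the Huber pilot, can replace $\Sigma_n$.

**More than four moments.** Put $\vartheta=2/(r-2)$ and $k=\lceil1/\vartheta\rceil$. Split the sample into batches $0,\dots,k$ of size $n'=\lfloor n/(k+1)\rfloor$. Compute $\Sigma_n$ from batch $0$ with $(2,\nu)$-truncated means. Set

$$\lambda=10\nu\sqrt{\log p/n'},\quad R_0=M,\quad \mu_l=2\lambda(M^\vartheta+R_l),\quad R_{l+1}=32s_0\mu_l .$$

For column $j$, start from $w^{(0)}=0$. For $l=0,\dots,k-1$, let $v^{(l)}_i$ be the $(2,\nu(M^\vartheta+R_l))$-truncated mean of $X_iX^Tw^{(l)}$ on batch $l+1$, and let $w^{(l+1)}$ solve

$$\min\|w\|_1\quad\text{subject to}\quad\|\Sigma_n(w-w^{(l)})+v^{(l)}-e_j\|_\infty\le\mu_l . \tag{3}$$

Use $w^{(k)}$ as the $j$th column of $\hat\Omega_1$ and apply (2). This combines robust gradient estimation [10] with iterative correction of a sparse estimator [11]. All the programs are linear.

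## 3 Main results

For $0\le q<1$, consider the class used in [2, 9],

$$\mathcal U(M,s_0,q)=\Big\{\Omega\succ0:\ \|\Omega\|_{L_1}\le M,\ \max_i\sum_j|\omega_{ij}|^q\le s_0\Big\},$$

where $0^0=0$. Let $\mathcal P_r(\nu,M,s_0,q)$ consist of the mean-zero laws that satisfy two conditions.

**(A1)** (Moments) $\max_i\|X_i\|_{L^r}^2\le\nu$.

**(A2)** (Sparsity and scale) $\Omega\in\mathcal U(M,s_0,q)$ and $\|\Omega\|_2\le1$.

These conditions force $\nu\ge1$. By Hölder's inequality they also give $\|\Omega\|_{L_1}\le s_0^{1/(2-q)}$. We therefore assume throughout that

$$1\le M\le s_0^{1/(2-q)} .$$

At the upper endpoint, the constraint on the $L_1$ norm is void.

### 3.1 Rates with at most four moments

**Theorem 1.** *Let $2<r\le4$. For every law in $\mathcal P_r(\nu,M,s_0,q)$, the estimator (1)–(2) satisfies*

$$\|\hat\Omega-\Omega\|_2\le\|\hat\Omega-\Omega\|_{L_1}\le320\,s_0(\nu M\eta^\gamma)^{1-q}$$

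*with probability at least $1-2p^{-2}$.*

To state the lower bound, define

$$\lambda_*=\min\{\nu M\eta^\gamma,\ s_0^{-1/(1-q)}\},\qquad s_*=s_0\lambda_*^{-q}. \tag{4}$$

The number $s_*$ is an effective sparsity, and it equals $s_0$ when $q=0$.

**Theorem 2.** *Let $2<r\le4$. Suppose that $\nu,s_0\ge C$, $\log p\le n$ and $p\ge s_*^5$. For every estimator $\tilde\Omega$ there is a law in $\mathcal P_r(\nu,M,s_0,q)$ under which*

$$\|\tilde\Omega-\Omega\|_2\ge c\min\{1,\ s_0(\nu M\eta^\gamma)^{1-q}\} \tag{5}$$

*with probability at least $1/4$. This remains true if the spectrum of $\Omega$ is restricted to $[c,1]$. When $q=0$, it also remains true if the estimator is given a pattern of degree at most $s_0$ that contains the support of $\Omega$.*

The zero estimator has error at most one, so (5) is the minimax rate.

If $\|\Omega\|_2\le\Lambda$ replaces the normalization in (A2), both theorems can be applied to $\sqrt\Lambda X$. Under the rescaled hypotheses the rate is $\min\{\Lambda,s_0(\nu\Lambda M\eta^\gamma)^{1-q}\}$. The choice $\Lambda=M$ gives the whole class $\mathcal U(M,s_0,q)$ and shows that the bound of [9] is minimax there. Of its two factors $M^{1-q}$, one reflects scale and the other reflects heavy tails.

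### 3.2 Rates with more than four moments

**Theorem 3.** *Let $r>4$ and $q=0$.*

1. *There are $c,C$ depending only on $(r,\nu)$ with the following property. If $s_0M^{2/(r-2)}\sqrt\eta\le c$, then for every law in $\mathcal P_r(\nu,M,s_0,0)$ the estimator based on (3) satisfies*
$$\|\hat\Omega-\Omega\|_2\le C s_0M^{2/(r-2)}\sqrt\eta$$
*with probability at least $1-Cp^{-2}$.*

2. *There are $c,C$ depending only on $r$ with the following property. If $\nu,s_0\ge C$ and $p\ge s_0^5$, then for every estimator $\tilde\Omega$ there is a law in $\mathcal P_r(\nu,\sqrt{s_0},s_0,0)$ under which*
$$\|\tilde\Omega-\Omega\|_2\ge c\min\{1,\ s_0^{1+1/(r-2)}\sqrt\eta\}$$
*with probability at least $1/4$. The last two assertions of Theorem 2 also hold.*

The two parts match when no $L_1$ constraint is imposed. For $s$-sparse matrices with bounded spectrum, fixed $\nu$ and $p\ge s^5$, we obtain the following table. Its first row is from [3, 5].

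| Assumption | Minimax spectral rate | Sample size for small constant error |
|---|---|---|
| Gaussian | $s\sqrt{\log p/n}$ | $s^2\log p$ |
| $r>4$ moments | $s^{1+1/(r-2)}\sqrt{\log p/n}$ | $s^{2+2/(r-2)}\log p$ |
| $4$ moments | $s^{3/2}\sqrt{\log p/n}$ | $s^3\log p$ |
| $2+\delta<4$ moments | $s^{3/2}(\log p/n)^{\delta/(2+\delta)}$ | $s^{3/2+3/\delta}\log p$ |

By comparison, thresholding the pilot estimates an $s$-sparse covariance matrix at rate $s\eta^\gamma$ for $r\le4$ [6, 12]. In this range, the precision matrix is harder by a factor $\sqrt s$.

### 3.3 Pilot estimators and other norms

The next result is deterministic. It limits every method whose only information is a pilot within entrywise distance $\lambda$ of $\Sigma$, whatever produced that pilot.

**Theorem 4.** *Let $\lambda>0$, and define $s_*$ by (4) with $\lambda$ in place of $\nu\eta^\gamma$. If $s_0\ge C$ and $p\ge s_*^4$, there are $\Omega,\Omega'\in\mathcal U(M,s_0,q)$ with spectra in $[c,1]$ such that*

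$$\|\Omega^{-1}-\Omega'^{-1}\|_\infty\le\lambda,\qquad\|\Omega-\Omega'\|_2\ge c\min\{1,s_0(M\lambda)^{1-q}\}.$$

Finally, the necessary power of $M$ depends on the loss. It is zero for the Frobenius norm, one for the spectral norm and two for the entrywise maximum.

**Theorem 5.** *Let $2<r\le4$ and $q=0$. Over $\mathcal P_r(\nu,M,s_0,0)$ the following hold.*

1. *There is an estimator with $p^{-1/2}\|\tilde\Omega-\Omega\|_F\le40\nu\sqrt{s_0}\,\eta^\gamma$ with probability at least $1-2p^{-2}$.*
2. *With the same probability, $\|\hat\Omega_1-\Omega\|_\infty\le20\nu M^2\eta^\gamma$. Under the hypotheses of Theorem 2, every estimator has entrywise error at least $c\min\{1,\nu M^2\eta^\gamma\}$ with probability at least $1/4$ under some law in the class.*

## 4 Proofs of main results

The upper bounds need a concentration inequality and a version of the usual cone argument for the Dantzig selector [1, 13].

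**Lemma 1.** *If $\|Y\|_{L^\beta}\le\sigma$, the $(\beta,\sigma)$-truncated mean of $n$ independent copies of $Y$ is within $10\sigma\eta^{1-1/\beta}$ of $\mathbb EY$ with probability at least $1-2p^{-4}$.*

**Lemma 2.** *Let $\Sigma\succeq I$ and $\sum_i|\omega_i|^q\le s_0$. If $\|w\|_1\le\|\omega\|_1$ and $\|\Sigma(w-\omega)\|_\infty\le\mu$, then $\|w-\omega\|_1\le8s_0\mu^{1-q}$.*

*Proof of Theorem 1.* By Lemma 1 and a union bound, $\|\Sigma_n-\Sigma\|_\infty\le\lambda$ with probability at least $1-2p^{-2}$. On this event, $\omega=\Omega e_j$ is feasible in (1). The solution $w$ therefore satisfies $\|w\|_1\le\|\omega\|_1\le M$ and

$$\|\Sigma(w-\omega)\|_\infty\le\|(\Sigma-\Sigma_n)w\|_\infty+\|\Sigma_nw-e_j\|_\infty\le2M\lambda. \tag{6}$$

Lemma 2 gives $\|\hat\Omega_1-\Omega\|_{L_1}\le8s_0(2M\lambda)^{1-q}$. Step (2) at most doubles this error, and the $L_1$ norm of a symmetric matrix bounds its spectral norm. □

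The next lemma is the central construction. For $m\ge1$ put

$$(g_0,g_1,g_2)=(m^{1/2},1,m^{-1/4}),\qquad(\theta_0,\theta_1,\theta_2)=(m^{-2},m^{-1},m^{-3/4}).$$

Comparing exponents shows that

$$g_j\theta_j^{\,z}\le m^{-z}\qquad(j=0,1,2,\quad 1/2\le z\le1). \tag{7}$$

**Lemma 3.** *There is an absolute constant $C_0\ge2$ with the following property. For each $m\in\{1,16,16^2,\dots\}$ there are a dimension $d\le C_0m^4$, an invertible $d\times d$ matrix $L$, orthogonal projections $\Pi_0,\Pi_1,\Pi_2$ with mutually orthogonal ranges, and symmetric matrices $K_j=\Pi_jK_j\Pi_j$ such that:*

1. *$\|L\|_2,\|L^{-1}\|_2,\|K_j\|_2\le C_0$ and $\|K_0\|_2=1$;*
2. *$L^TL$ and $D=L^T(\sum_jg_jK_j)L$ have degree at most $C_0m$, and the rows of $D$ have Euclidean norm at most $C_0$;*
3. *the diagonal entries of $L^{-1}\Pi_jL^{-T}$ are at most $C_0\theta_j$.*

Thus $D$ is sparse and has spectral norm of order $\sqrt m$. Yet by (7), its first-order effect on each entry of $(L^TL)^{-1}$ is only $O(1/m)$.

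The last lemma hides such a perturbation in rare events. It is a matrix version of a standard device for heavy-tailed means; see [14]. Put $\kappa=1/(2C_0^3)$.

**Lemma 4.** *Let $p\ge2^{10}$ and $d\le p^{4/5}$, and let $L$ be a $d\times d$ matrix with $\|L^{-1}\|_2\le C_0$. Let $\Pi_j$ be at most three orthogonal projections with mutually orthogonal ranges, such that the diagonal entries of $L^{-1}\Pi_jL^{-T}$ are at most $C_0\phi_j$. Let $Q_j=\Pi_jQ_j\Pi_j$ be symmetric with $\|Q_j\|_2\le h_j$. Suppose that*

$$0<2h_j\le w_j\le\tfrac12,\qquad 0<\pi_j\le1,\qquad\sum_j\pi_j(2h_j/w_j)^2\le\eta/10. \tag{8}$$

*Let $\Omega_0$ be block diagonal with $N=\lfloor p/d\rfloor$ blocks $\kappa L^TL$, completed by $\kappa I$. For $1\le i\le N$, obtain $\Omega_i$ by replacing the $i$th block with $\kappa L^T(I+\sum_jQ_j)L$. Then there are mean-zero laws $P_0,\dots,P_N$ with these precision matrices, each satisfying*

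$$\max_l\|X_l\|_{L^r}^2\le Cr\Big(1+\sum_j\phi_jw_j\pi_j^{-\gamma}\Big). \tag{9}$$

*Moreover, for every norm and every estimator based on $n$ observations,*

$$\max_{0\le i\le N}P_i\Big(\|\tilde\Omega-\Omega_i\|\ge\tfrac12\min_{l\ge1}\|\Omega_l-\Omega_0\|\Big)\ge\tfrac14 .$$

*Proof of Theorem 2.* We choose a small constant $c_1$, and then a much smaller constant $c_2$. We may assume $s_0\ge1/c_1$.

*Step 1: parameters.* By (4),

$$s_*\ge s_0^{1/(1-q)}\ge\max\{s_0,M^2\},$$

and $s_*\lambda_*$ equals the minimum in (5). Let $m$ be the largest power of $16$ not exceeding $\max\{1,c_1M^2\}$, and set

$$b=\lfloor c_1s_*/m\rfloor,\qquad\Delta=c_2s_*\lambda_*,\qquad t=\Delta/\sqrt m .$$

Then $b\ge1$, $\Delta\le c_2$, and

$$c_1s_*/2\le mb\le c_1s_*,\qquad \sqrt{c_1}\,M/4\le\sqrt m\le M. \tag{10}$$

Take the matrices of Lemma 3. Apply Lemma 4 to $L\otimes I_b$, the projections $\Pi_j\otimes J_b$ and the perturbations $Q_j=tg_jK_j\otimes J_b$, with

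$$\phi_j=\theta_j/b,\qquad h_j=C_0tg_j,\qquad w_j=2h_j,\qquad\pi_j=\eta/30 .$$

Condition (8) holds because $h_j\le C_0c_2\le1/4$. The block size is at most $C_0m^4b\le s_*^4\le p^{4/5}$. The perturbed block is

$$\kappa\,(L^TL\otimes I_b+tD\otimes J_b). \tag{11}$$

*Step 2: condition (A2).* Both the perturbed and the unperturbed blocks have spectrum in $[\kappa/(2C_0^2),2\kappa C_0^2]\subset[c,1]$.

A vector $v$ with at most $k$ nonzero entries satisfies $\sum_i|v_i|^z\le k^{1-z/2}\|v\|_2^z$ for $0\le z\le1$. A row of $L^TL\otimes I_b$ has at most $C_0m$ nonzero entries and Euclidean norm at most $C_0^2$. A row of $D\otimes J_b$ has at most $C_0mb$ nonzero entries and Euclidean norm at most $C_0/\sqrt b$.

Taking $z=1$ bounds the $L_1$ norm of (11) by $2\kappa C_0^{5/2}\sqrt m\le M$. Taking $z=q$ bounds the sum of $q$th powers in a row by

$$C_0m^{1-q/2}+C_0(mb)^{1-q}\Delta^q\le C_0\sqrt{c_1}\,s_0+C_0c_1s_*\lambda_*^q\le s_0 .$$

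The same bounds hold for the unperturbed blocks. For $q=0$ this count bounds the union of the two supports, so one pattern of degree at most $s_0$ contains the supports of all the $\Omega_i$.

*Step 3: condition (A1).* By (7) with $z=1$ and by (10),

$$\sum_j\phi_jw_j\le\frac{Ct}{mb}\le Cc_2c_1^{-3/2}\frac{\lambda_*}{M}\le Cc_2c_1^{-3/2}\nu\eta^\gamma. \tag{12}$$

The right side of (9) is thus at most $C+Cc_2c_1^{-3/2}\nu$. This is at most $\nu$ when $c_2$ is small and $\nu$ exceeds an absolute constant.

*Step 4: separation.* For $i\ge1$,

$$\|\Omega_i-\Omega_0\|_2=\kappa t\|D\|_2\ge\kappa t\sqrt m/C_0^2=\kappa\Delta/C_0^2 .$$

Lemma 4 now gives (5). □

*Proof of Theorem 3.* For part 1, put $\varrho=64s_0\lambda M^\vartheta$. The hypothesis allows us to assume $\varrho\le1/2$.

Let $\omega=\Omega e_j$. Then $\|X^T\omega\|_{L^2}^2=\omega_{jj}\le1$ and $\|X^T\omega\|_{L^r}\le\sqrt\nu M$. The exponent $r'=2r/(r-2)$ satisfies $1/r'=(1-\vartheta)/2+\vartheta/r$, so interpolation gives $\|X^T\omega\|_{L^{r'}}\le\sqrt\nu M^\vartheta$. By Hölder's inequality, for every fixed $w$,

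$$\|X_iX^Tw\|_{L^2}\le\nu(M^\vartheta+\|w-\omega\|_1). \tag{13}$$

Work on the event $\|\Sigma_n-\Sigma\|_\infty\le\lambda$. We show by induction that $\|w^{(l)}-\omega\|_1\le R_l$, which is true for $l=0$. Condition on batches $0,\dots,l$. By (13) and Lemma 1, outside an event of probability $2p^{-3}$,

$$\|v^{(l)}-\Sigma w^{(l)}\|_\infty\le\lambda(M^\vartheta+R_l).$$

Since

$$\Sigma_n(\omega-w^{(l)})+v^{(l)}-e_j=(\Sigma_n-\Sigma)(\omega-w^{(l)})+(v^{(l)}-\Sigma w^{(l)}),$$

the vector $\omega$ is feasible in (3). Hence $h=w^{(l+1)}-\omega$ satisfies $\|\Sigma h\|_\infty\le2\mu_l+\lambda\|h\|_1$. Lemma 2 and $8s_0\lambda\le1/2$ give $\|h\|_1\le32s_0\mu_l=R_{l+1}$.

The recursion for the radii is $R_{l+1}=\varrho+\varrho M^{-\vartheta}R_l$. Therefore

$$R_k\le2\varrho+\varrho^kM^{1-k\vartheta}\le3\varrho .$$

A union bound over rounds and columns, followed by (2), gives spectral error at most $6\varrho$ with probability at least $1-2(k+1)p^{-2}$.

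For part 2, choose $m$ as in the proof of Theorem 2, so that $m\asymp s_0$. Take

$$b=1,\qquad\Delta=c_2\min\{1,m^{(r-1)/(r-2)}\sqrt\eta\},\qquad t=\Delta/\sqrt m .$$

Define $Q_j,h_j,\phi_j$ as before, but now set $w_j=1/2$ and $\pi_j=\theta_j^{1/\gamma}$. The right side of (9) is at most $Cr$. Because $1/2<\gamma<1$, we can use (7) with $z=1/(2\gamma)$ to obtain

$$\sum_j\pi_j(2h_j/w_j)^2\le Ct^2m^{-1/\gamma}=C\Delta^2m^{-2(r-1)/(r-2)}\le Cc_2^2\eta .$$

So (8) holds for small $c_2$. Steps 2 and 4 of the previous proof apply unchanged and finish the argument. □

*Proof of Theorem 4.* Use Steps 1, 2 and 4 of the proof of Theorem 2 with $\lambda$ in place of $\nu\eta^\gamma$. Take a single block, unperturbed for $\Omega$ and perturbed for $\Omega'$, and complete it by $\kappa I$. The inverses of the two blocks differ by

$$\kappa^{-1}\sum_j(L\otimes I_b)^{-1}H_j(L\otimes I_b)^{-T},\qquad H_j=(I+Q_j)^{-1}-I .$$

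Here $H_j$ is supported on the range of $\Pi_j\otimes J_b$ and $\|H_j\|_2\le2h_j$. By Cauchy–Schwarz, every entry of the difference is at most $2\kappa^{-1}C_0\sum_j\phi_jh_j$ in absolute value. By (12), this is at most $\lambda$ for small $c_2$. □

*Proof of Theorem 5.* For the upper bounds, work on the event $\|\Sigma_n-\Sigma\|_\infty\le\lambda$.

Part 1 follows the argument of Rothman et al. [15]. Let $\tilde\Omega$ minimize $\operatorname{tr}(\Sigma_nW)-\log\det W+\lambda\|W\|_1$ over $0\prec W\preceq I$. On this set, $-\log\det$ is $1$-strongly convex in Frobenius norm. With $H=\tilde\Omega-\Omega$ and $S$ the support of $\Omega$,

$$\tfrac12\|H\|_F^2\le\lambda\|H\|_1+\lambda(\|H_S\|_1-\|H_{S^c}\|_1)\le2\lambda\sqrt{ps_0}\,\|H\|_F .$$

For part 2, multiplying by $\Omega$ in (6) gives $\|w-\omega\|_\infty\le2M^2\lambda$.

For the lower bound, choose $m$ as in the proof of Theorem 2. Define $L(x,\xi)=(x,\xi-xu_m)$ on $\mathbb R\times\mathbb R^m$. Apply Lemma 4 with the single projection $\Pi=0\oplus J_m$ and

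$$Q=t\Pi,\quad t=c_2\min\{1,\nu m\eta^\gamma\},\quad\phi=1/m,\quad h=t,\quad w=2t,\quad\pi=\eta/10 .$$

The blocks have order $m+1\le s_0$ and spectral norm at most $8\kappa\le1/2$, so (A2) holds. Condition (A1) follows from (9). The diagonal entry for $x$ changes by $\kappa t$, which proves the claim. □

## 5 Discussion

Under the assumptions of [9], the robust CLIME program is optimal in spectral norm. Its dependence on the $L_1$ norm belongs to the statistical problem, and neither a better pilot nor knowledge of the graph removes it. The hard distributions are symmetric finite mixtures of Gaussians with well-conditioned covariance.

Our lower bounds concern moments of individual coordinates. They do not apply under the stronger assumption that all unit linear combinations have bounded $r$th moments. In the construction, certain combinations of many mildly heavy-tailed coordinates have very heavy tails.

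Two questions remain. For $r>4$ the upper bound covers every $M$, but we have matched it only for $M\asymp\sqrt{s_0}$. Also, the condition $p\ge s_*^5$ reflects the size of the construction, and we have not determined the rate in smaller dimensions.

## A Appendix

*Proof of Lemma 1.* The bias of $\rho_\tau(Y)$ is at most $\sigma^\beta\tau^{1-\beta}$, and its variance is at most $\sigma^\beta\tau^{2-\beta}$. By Bernstein's inequality, with probability at least $1-2p^{-4}$ the total error is at most

$$\sigma^\beta\tau^{1-\beta}+\sqrt{8\sigma^\beta\tau^{2-\beta}\eta}+\tfrac{16}3\tau\eta\le10\sigma\eta^{1-1/\beta}. \qquad\square$$

*Proof of Lemma 2.* Put $h=w-\omega$, $R=s_0\mu^{1-q}$ and $S=\{i:|\omega_i|>\mu\}$. Then $|S|\mu\le R$ and $\|\omega_{S^c}\|_1\le R$. The inequality $\|w\|_1\le\|\omega\|_1$ gives $\|h\|_1\le2\|h_S\|_1+2R$. Also,

$$\|h_S\|_1^2\le|S|\,h^T\Sigma h\le R\|h\|_1 .$$

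Hence $\|h\|_1\le2\sqrt{R\|h\|_1}+2R\le\frac12\|h\|_1+4R$. □

*Proof of Lemma 3.* For $m=1$, take $d=1$ and $L=K_0=\Pi_0=1$, and let the other matrices be zero. Otherwise write $m=a^4$, where $a\ge2$ is a power of two.

We build a vector $\mathbf x$ of variables and define $L$ by assigning an *innovation* to each variable; the vector of innovations is $\varepsilon=L\mathbf x$. For quadratic forms in $\mathbf x$, write $B\equiv B'$ if the symmetric matrix of $B-B'$ has degree at most $Cm$. We add only a bounded number of such relations, so $C$ stays absolute.

*Step 1: a sparse matrix with one large, flat component.* Let $k\in\{a^2,a^4\}$. Let $A_k$ be the point–line incidence matrix over the field $\mathbb F_k$,

$$A_k[(x_1,x_2),(y_1,y_2)]=\mathbf 1\{x_2+y_2=x_1y_1\}.$$

It has order $k^2$ and degree $k$. The spectral gap of such matrices is classical; see, for example, [16]. We need an explicit factorization.

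Let $\chi(z)=(-1)^{\operatorname{Tr}z}$ be the canonical additive character of $\mathbb F_k$, and let $F=(k^{-1/2}\chi(xy))_{x,y}$. This is a symmetric orthogonal matrix. Expand the indicator as $k^{-1}\sum_z\chi(z(x_2+y_2+x_1y_1))$ and separate the term $z=0$. This gives

$$A_k=kJ_{k^2}+\sqrt k\,U_k,\qquad U_k=(I\otimes F)\,R\,(F\otimes I)\,P\,(I\otimes F). \tag{14}$$

Here $P$ is the diagonal projection onto the coordinates $(x,z)$ with $z\neq0$, and $R$ is the partial permutation matrix

$$R[(x,z),(x',z')]=\mathbf 1\{z=z'\ne0,\ x'=zx\}.$$

Write $k=a^i$. Index the rows and columns of $F$ by coordinates in trace-dual bases of $\mathbb F_k$ over $\mathbb F_2$. Then $F$ becomes the $i$th tensor power of the normalized Walsh–Hadamard matrix of order $a$. As in the fast Fourier transform, $F$ is therefore a product of $i$ orthogonal matrices of degree $a$. Consequently,

$$U_k=T_1\cdots T_\ell,\qquad\ell\le14,\qquad\|T_l\|_2\le1,\qquad\deg T_l\le a .$$

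Write $T_{i:l}=T_i\cdots T_l$, with empty products equal to $I$. Then

$$\|T_{1:l}^Tu_{k^2}\|_\infty\le k^{-1/2},\qquad\|T_{l+1:\ell}\,u_{k^2}\|_\infty\le k^{-1/2}\qquad(0\le l\le\ell). \tag{15}$$

To see this, start from either end of (14). The factors of $I\otimes F$ keep the vector in the form $u_k\otimes v$ with $\|v\|_2=1$. After all of them it equals $u_k\otimes e_0$, which both $R^T$ and $P$ annihilate.

*Step 2: relays.* Put $u=u_m$. Let $x,y\in\mathbb R^N$ be two blocks of existing variables. Let $T=T_1\cdots T_\ell$ be any product of at most $15$ matrices of order $N$, each of norm at most one and degree at most $a$.

A *relay* from $x$ to $y$ consists of new blocks of variables $\xi_0,\dots,\xi_\ell,\zeta_0,\dots,\zeta_\ell\in\mathbb R^N\otimes\mathbb R^m$. Their innovations, marked by dots, are

$$\begin{aligned}\dot\xi_0&=\xi_0-x\otimes u,&\dot\xi_l&=\xi_l-(T_l^T\otimes I)\xi_{l-1},\\ \dot\zeta_\ell&=\zeta_\ell-y\otimes u,&\dot\zeta_{l-1}&=\zeta_{l-1}-(T_l\otimes I)\zeta_l,\end{aligned}\qquad 1\le l\le\ell. \tag{16}$$

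Solving these equations gives

$$\begin{aligned}\xi_l&=(T_{1:l}^Tx)\otimes u+\sum_{i\le l}(T_{i+1:l}^T\otimes I)\dot\xi_i,\\ \zeta_l&=(T_{l+1:\ell}\,y)\otimes u+\sum_{i\ge l}(T_{l+1:i}\otimes I)\dot\zeta_i .\end{aligned} \tag{17}$$

Let $G$ be an orthogonal projection on $\mathbb R^m$ with $Gu=u$. Define the *relay form*

$$B=\sum_{0\le l\le i\le\ell}\dot\xi_l^T(T_{l+1:i}\otimes G)\dot\zeta_i .$$

As a form in the innovations, $B$ has bounded norm. It depends on them only through their projections by $I\otimes G$. The second line of (17) gives

$$B=\sum_l\dot\xi_l^T(I\otimes G)\zeta_l-\sum_l\dot\xi_l^T\big((T_{l+1:\ell}\,y)\otimes u\big).$$

By the first line of (17) at index $\ell$, the last sum equals $\xi_\ell^T(y\otimes u)-x^TTy$. Substituting (16) in the first sum, we obtain

$$\begin{aligned}B={}&x^TTy-\sum_{l=1}^\ell\xi_{l-1}^T(T_l\otimes G)\zeta_l\\&+\sum_{l=0}^\ell\xi_l^T(I\otimes G)\zeta_l-(x\otimes u)^T\zeta_0-\xi_\ell^T(y\otimes u).\end{aligned}$$

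Each term on the second line has degree at most $m$. Hence

$$B\equiv x^TTy-\sum_{l=1}^\ell\xi_{l-1}^T(T_l\otimes G)\zeta_l . \tag{18}$$

*Step 3: two generations of relays.* Begin with blocks $x,y\in\mathbb R^{m^2}$ that are their own innovations, and put $B_0=x^TJ_{m^2}y$.

Attach a relay from $x$ to $y$, using $T=U_m=T_1\cdots T_\ell$ from Step 1 and $G=J_m$. Call this the first generation. From now on, $\xi_l,\zeta_l$ denote its blocks and $B_1$ its form.

By (14) with $k=m$, we have $x^TU_my\equiv-\sqrt m\,B_0$. By (14) with $k=a^2$,

$$J_m=a^{-2}A_{a^2}-a^{-1}U_{a^2}.$$

The matrix $T_l\otimes A_{a^2}$ has degree at most $a^3\le m$. So (18) becomes

$$B_1\equiv-\sqrt m\,B_0+a^{-1}\sum_{l=1}^\ell\xi_{l-1}^T(T_l\otimes U_{a^2})\zeta_l . \tag{19}$$

Let $U_{a^2}=T'_1\cdots T'_{\ell'}$ be the factorization from Step 1. For each $l=1,\dots,\ell$, attach a second-generation relay from $\xi_{l-1}$ to $\zeta_l$, using

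$$T_l\otimes U_{a^2}=(T_l\otimes I)(I\otimes T_1')\cdots(I\otimes T'_{\ell'}),\qquad G'=I_a\otimes J_{a^3}.$$

The tensor product of each factor with $G'$ has degree at most $a\cdot a^3=m$. By (18), the form $B^{(l)}$ of this relay therefore satisfies

$$B^{(l)}\equiv\xi_{l-1}^T(T_l\otimes U_{a^2})\zeta_l .$$

Put $B_2=-\sum_lB^{(l)}$. Since $a^{-1}=m^{-1/4}$, relation (19) gives

$$m^{1/2}B_0+B_1+m^{-1/4}B_2\equiv0. \tag{20}$$

Define the symmetric matrices $K_j$ by $B_j=\frac12\varepsilon^TK_j\varepsilon$. Let $\Pi_0$ act as $J_{m^2}$ on each of $x$ and $y$. Let $\Pi_1$ act as $I\otimes J_m$ on each first-generation block of innovations, and let $\Pi_2$ act as $I\otimes G'$ on each second-generation block. Each projection vanishes on all other blocks. Their ranges are mutually orthogonal, and $K_j=\Pi_jK_j\Pi_j$.

*Step 4: properties 1 and 2.* There are boundedly many blocks, each of size at most $m^4$, so $d\le Cm^4$. By (16), $L$ is block triangular in a suitable order, with identity diagonal blocks and other blocks of norm at most one. Thus $L$ and $L^{-1}$ have bounded norm. The $K_j$ have bounded norm, and $\|K_0\|_2=1$.

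The quadratic form of $L^TL$ is the sum of the squared norms of the innovation blocks. Expanding them gives matrices of the types $I$, $I\otimes u$, $S\otimes I$, $SS^T\otimes I$ and $S^TS\otimes I$, where $\deg S\le a$. All have degree at most $m$, so $\deg(L^TL)\le Cm$. Relation (20) says that $\deg D\le Cm$.

Finally, $L^TK_0L=K_0$, and the rows of $\sqrt mK_0$ have Euclidean norm at most $m^{-1/2}$. The other two terms of $D$ have bounded spectral norm. So the rows of $D$ have bounded Euclidean norm.

*Step 5: property 3.* It suffices to show that $\mathbf x=L^{-1}\varepsilon$ satisfies $\|\mathbf x\|_\infty\le C\sqrt{\theta_j}$ for every unit vector $\varepsilon$ in the range of $\Pi_j$. We use (17) and $\|\mathbf x\|_2\le C$.

For $j=2$, only the second-generation blocks are nonzero. They lie in the range of $I\otimes G'$, so they are constant on groups of $a^3$ coordinates. Hence $\|\mathbf x\|_\infty\le Cm^{-3/8}$.

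For $j=1$, we have $x=y=0$, and every other block has the form $v\otimes u$. Hence $\|\mathbf x\|_\infty\le Cm^{-1/2}$.

For $j=0$, the blocks $x$ and $y$ are multiples of $u_{m^2}$ with norm at most one. By (15), the vectors $z_l=T_{1:l}^Tx$ and $z'_l=T_{l+1:\ell}\,y$ have entries at most $m^{-1/2}$ in absolute value. The first-generation blocks are $z_l\otimes u$ and $z'_l\otimes u$. Every block of the $l$th second-generation relay has the form $z\otimes v\otimes u$, where $z\in\{z_{l-1},z_l,z'_{l-1},z'_l\}$ and $\|v\|_2\le1$. Hence $\|\mathbf x\|_\infty\le m^{-1}$. □

*Proof of Lemma 4.* Put $H_j=(I+Q_j)^{-1}-I$. Then $H_j=\Pi_jH_j\Pi_j$, $\|H_j\|_2\le2h_j$, and

$$\Big(I+\sum_jQ_j\Big)^{-1}=I+\sum_jH_j .$$

We generate the blocks independently. In each block, draw independent labels $S_j\in\{-1,0,1\}$ with

$$\mathbb P(S_j=\pm1)=\pi_j(1\pm\alpha_j)/2 .$$

Here $\alpha_j=0$ in an unperturbed block and $\alpha_j=2h_j/w_j\le1$ in the perturbed block. Given the labels, draw $\varepsilon\sim N(0,V)$, where

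$$V=I-\sum_jw_j\Pi_j+\sum_j\frac{w_j}{\pi_j}\Big(|S_j|\Pi_j+\frac{S_jH_j}{2h_j}\Big)\succeq\tfrac12I .$$

The observed block is $\kappa^{-1/2}L^{-1}\varepsilon$. The leftover coordinates are independent $N(0,\kappa^{-1})$.

We have $\mathbb EV=I$ in an unperturbed block and $\mathbb EV=I+\sum_jH_j$ in the perturbed block. So the precision matrices are as claimed.

Given the labels, each coordinate is centered Gaussian with variance at most

$$\kappa^{-1}\Big(C_0^2+2C_0\sum_j\phi_jw_j|S_j|/\pi_j\Big).$$

A standard Gaussian variable has squared $L^r$ norm at most $r$, and $\|S_j\|_{L^{r/2}}=\pi_j^{2/r}$. The triangle inequality in $L^{r/2}$ now gives (9).

The conditional law of the data given the labels is the same under every $P_i$. It therefore suffices to compare the laws of the labels. For one label in the perturbed block, the likelihood ratio has second moment $1+\pi_j\alpha_j^2$ under $P_0$. Likelihood ratios of different blocks are independent under $P_0$ and have mean one. With $\bar P=N^{-1}\sum_{i\ge1}P_i^{\otimes n}$, condition (8) yields

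$$\chi^2(\bar P,P_0^{\otimes n})\le\frac1N\prod_j(1+\pi_j\alpha_j^2)^n\le\frac{p^{1/10}}{\lfloor p^{1/5}\rfloor}\le1 .$$

The total variation distance is thus at most $1/2$, and the two error probabilities of any test sum to at least $1/2$. Apply this to the test that accepts $P_0$ when $\|\tilde\Omega-\Omega_0\|<\frac12\min_{l\ge1}\|\Omega_l-\Omega_0\|$. The triangle inequality gives the conclusion. □
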